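\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\ntr}{n_{\mathrm{tr}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mx}[1]{\left\|#1\right\|_{2,\infty}}

\begin{document}
\allowdisplaybreaks
\title{A Sharp Theory of Gaussian Comparison for Many Cross-Validated Risks under Mean-Square Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-validation (CV) is mostly used to compare many estimators at once, so its uncertainty is governed by the joint law of many risk estimates. For one estimator, asymptotic normality follows from a second-moment stability condition, whatever the number of folds $K$. The high-dimensional theorem of \citet{lei} asks for much more. The effect of perturbing a training point must have sub-Weibull tails, and it must be smaller by a factor $\sqrt K$. For leave-one-out CV this excludes even the sample mean.

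In this article we remove both requirements. Let $\epsilon/\sqrt n$ be the root mean square of the largest standardized change in loss, among $m$ models, caused by replacing one training point. For every $K$, the Gaussian approximation error over rectangles exceeds that of an i.i.d.\ sum by at most $C\epsilon^{2/3}\log(em)$. The resulting condition $\epsilon(\log m)^{3/2}\to0$ is sharp for every $K$, and the bound itself is attained when $K$ is large. The main tool is a new maximal inequality for weakly interacting sums that involves only second moments.

We also treat deterministic centering when the fitting variability is negligible for only some of the models, a case left open by \citet{lei}, and we justify data-driven simultaneous confidence intervals up to the same sharp threshold.
\end{abstract}

\section{Introduction}

Choosing among black-box estimators usually comes down to comparing their cross-validated risks. To decide whether an observed difference is real, one needs the joint distribution of all the estimates, and there may be more candidates than sample points. The obstacle is that each sample point is used both for fitting and for evaluation, so that all the evaluated losses are dependent.

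\subsection{Stability and Gaussian Approximation}

Algorithmic stability \citep{be} controls this dependence without reference to the inner workings of the estimators. For a single model, \citet{bayle} and \citet{az} proved central limit theorems. In the form given by \citet[Theorem 4.3]{lei}, the only stability requirement is that replacing one training point changes the standardized loss by $o(n^{-1/2})$ in $L_2$-norm. The number of folds $K$ is arbitrary.

For a growing number $m$ of models, \citet{kl} obtained a Gaussian comparison under first- and second-order sub-Weibull stability. \citet[Theorem 4.13]{lei} dispensed with the second-order condition. That theorem requires the change in each standardized loss to be sub-Weibull, with exponent $\alpha$ and scale
\begin{equation}\label{eq:old}
o\big((nK)^{-1/2}(\log m)^{-\alpha-3/2}\big).
\end{equation}
The factor $\sqrt K$ appears because the covariance identity behind the univariate theorem is specific to second moments, whereas the maximum over models is handled through moments of order $\log m$.

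We show that the univariate condition extends to high dimensions in its original $L_2$ form. For any $K$, it suffices that the largest standardized change in loss be
\begin{equation}\label{eq:new}
o\big(n^{-1/2}(\log m)^{-3/2}\big)\quad\text{in $L_2$-norm}.
\end{equation}
Condition \eqref{eq:old} implies \eqref{eq:new} even after $K$ is deleted from it. Conversely, the order in \eqref{eq:new} cannot be relaxed for any $K$, even for uniformly stable estimators.

\subsection{Outline of This Article}

Section~\ref{sec:max} proves the maximal inequality, Theorem~\ref{thm:max}, and contains most of the work. Section~\ref{sec:clt} derives our main result, Theorem~\ref{thm:main}, and its counterpart for deterministic centering. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:band} applies the theory to confidence sets. Related work, including the recent logarithm-free moment inequalities, is discussed in the bibliographic notes.

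\subsection{Notation}
\begin{itemize}
\item $[n]=\{1,\dots,n\}$ and $L=\log(em)$. The letters $c,C$ denote positive universal constants that may change between occurrences.
\item $|\cdot|$ is the Euclidean norm of a vector or array, and $|\cdot|_\infty$ is its largest absolute entry. We write $\|\cdot\|_q$ for the $L_q$-norm, and $\mx{V}=(\E|V|_\infty^2)^{1/2}$ for a random vector $V$.
\item $X_j'$ is an independent copy of $X_j$, and $\nabla_jh$ is $h$ minus its value after $X_j$ is replaced by $X_j'$. The operator $\E_X$ integrates out $X$ only.
\item $\rho(U,V)=\sup_A|\P(U\in A)-\P(V\in A)|$, where $A$ ranges over products of closed, possibly unbounded, intervals.
\end{itemize}

\section{A Maximal Inequality by Mean-Square Stability}\label{sec:max}

In this section we bound the largest coordinate of a sum of weakly interacting random vectors. We state the result in Section~\ref{sec:statement}, prove it for random signs in Section~\ref{sec:cube}, and pass to general data in Section~\ref{sec:transfer}.

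\subsection{The Inequality}\label{sec:statement}

Let $X_1,\dots,X_n$ be independent. We will use the martingale form of Nemirovski's inequality: martingale increments $d_k$ in $\R^m$ satisfy
\begin{equation}\label{eq:nem}
\Big\|\sum_kd_k\Big\|_{2,\infty}^2\le 2eL\sum_k\mx{d_k}^2 .
\end{equation}
Indeed, for $p\ge2$, $|u+v|_p^2$ exceeds its linearization at $u$ by at most $(p-1)|v|_p^2$ \citep[see][]{dgvw}, and $|v|_\infty\le|v|_p\le\sqrt e\,|v|_\infty$ when $p=2L$.

Let $h$ be an $\R^m$-valued function of the data, and reveal $X_B=(X_j:j\in B)$ one entry at a time. The increments of the Doob martingale of $h$ are conditional expectations of $\nabla_jh$. Hence \eqref{eq:nem} yields an Efron--Stein inequality,
\begin{equation}\label{eq:es}
\mx{h-\E_{X_B}h}^2\le 2eL\sum_{j\in B}\mx{\nabla_jh}^2 .
\end{equation}

The remainder of a CV risk estimate fluctuates through both the evaluation points and the training points. One may therefore hope to pay the factor $\sqrt L$ twice and nothing else. The next theorem confirms this, although the summands are not martingale increments in any order.

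\begin{theorem}[Maximal Inequality]\label{thm:max}
Let $\xi_i=(\xi_{i,r}:r\in[m])$, $i\in[n]$, be square-integrable functions of $(X_1,\dots,X_n)$ such that $\E_{X_i}\xi_i=0$.
\begin{enumerate}
\item[(a)] We have
\[
\Big\|\sum_i\xi_i\Big\|_{2,\infty}^2\le CL\,\E\max_r\sum_i(\nabla_i\xi_{i,r})^2+CL^2\,\E\max_r\sum_{i\ne j}(\nabla_j\nabla_i\xi_{i,r})^2 .
\]
\item[(b)] If also $\E(\xi_i|X_i)=0$ for all $i$, then the right-hand side in (a) is at most
\[
CL^2\sum_{i\ne j}\mx{\nabla_j\xi_i}^2 .
\]
\end{enumerate}
\end{theorem}

\subsection{The Case of Random Signs}\label{sec:cube}

In this subsection $x$ is uniform on $\{-1,1\}^n$. For a function $f$ of $x$, let $f^j$ be its value after the $j$th sign is flipped. Define
\[
\E_jf=\frac{f+f^j}2,\qquad \partial_jf=x_j\frac{f-f^j}2,\qquad \N f=\sum_jx_j\partial_jf,\qquad P_t=e^{-t\N}.
\]
Then $f=\E_jf+x_j\partial_jf$, and neither $\E_jf$ nor $\partial_jf$ depends on $x_j$. The operator $P_t$ is an average: it resamples each sign independently with probability $1-e^{-t}$. All these operators act entrywise on arrays, and $\partial f$ denotes the array $(\partial_jf:j\in[n])$. We need the elementary identities
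\begin{equation}\label{eq:calc}
\begin{gathered}
\E(x_jf)=\E\,\partial_jf,\qquad \E(f\N g)=\E\langle\partial f,\partial g\rangle,\qquad \partial_j\N=(\N+1)\partial_j,\\
\partial_j(fg)=(\E_jf)\partial_jg+(\E_jg)\partial_jf,\qquad 2f\N f=\N(f^2)+2|\partial f|^2 .
\end{gathered}
\end{equation}
The third gives $\partial_jP_t=e^{-t}P_t\partial_j$. The second gives a chain rule. Let $z=z_t(x)$ be smooth in $t$, with values in a convex set on which $\Psi$ is smooth, with gradient $\dot\Psi$ and Hessian $\ddot\Psi$. Then
\begin{equation}\label{eq:chain}
\frac d{dt}\E\Psi(z)=\E\Big\langle\dot\Psi(z),\frac{dz}{dt}+\N z\Big\rangle-\sum_j\E\int_0^1(\partial_jz)^T\,\ddot\Psi\big(z+u(z^j-z)\big)\,\partial_jz\,du .
\end{equation}

We first put a weight into the covariance identity used in the univariate theory.

\begin{lemma}[Weighted Covariance Bound]\label{lem:weight}
Suppose $h=(h_1,\dots,h_n)$, where $h_j$ does not depend on $x_j$. For any real function $\phi$,
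\[
\E\Big[\phi^2\Big(\sum_jx_jh_j\Big)^2\Big]\le2\E\big[\phi^2|h|^2\big]+4\E\big[\phi^2|\partial h|^2\big]+6\E\big[|h|^2|\partial\phi|^2\big].
\]
\end{lemma}

\begin{proof}
Let $u_j=\E_j(\phi h_j)=h_j\E_j\phi$. Since $x_j\phi=x_j\E_j\phi+\partial_j\phi$,
\[
\phi\sum_jx_jh_j=\sum_jx_ju_j+\langle h,\partial\phi\rangle .
\]
For $j\ne k$, two uses of the first identity in \eqref{eq:calc} give $\E(x_jx_ku_ju_k)=\E(\partial_ku_j\,\partial_ju_k)$. Thus $\E(\sum_jx_ju_j)^2\le\E|u|^2+\E|\partial u|^2$. By Jensen's inequality $\E|u|^2\le\E[\phi^2|h|^2]$. Moreover $\partial_ju_j=0$, and for $k\ne j$ the product rule and Jensen's inequality give
\[
\E(\partial_ku_j)^2\le\E[\partial_k(\phi h_j)]^2\le2\E[\phi^2(\partial_kh_j)^2]+2\E[h_j^2(\partial_k\phi)^2].
\]
The claim follows from $(a+b)^2\le2a^2+2b^2$ and $\langle h,\partial\phi\rangle^2\le|h|^2|\partial\phi|^2$.
\end{proof}

The idea of the next proof is to weight coordinate $r$ by the probability that it attains the maximum after the signs have been partly resampled. The cost of this weighting in Lemma~\ref{lem:weight} is controlled by the entropy of the maximizing index, which is at most $\log m$. Only the average of the resulting costs over $r$ matters, so no union bound is taken and no high moment is needed.

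\begin{proposition}[Maximal Inequality for Random Signs]\label{pro:cube}
For $r\in[m]$ let $a_r=(a_{r,i}:i\in[n])$, where $a_{r,i}$ has mean zero and does not depend on $x_i$. Then
\[
\Big\|\max_r\Big|\sum_ix_ia_{r,i}\Big|\Big\|_2\le120L\,\big\|\max_r|\partial a_r|\big\|_2 .
\]
\end{proposition}

\begin{proof}
Let $\zeta_r=\sum_ix_ia_{r,i}$ and $M^2=\E\max_r\zeta_r^2$. Partition the cube into sets $A_1,\dots,A_m$ such that $|\zeta_r|$ is maximal on $A_r$. For $t\ge0$ define
\[
f_r=P_t(\zeta_r\one_{A_r}),\qquad w_r=P_t\one_{A_r}+\frac1m,\qquad \phi_r=\sqrt{w_r}.
\]
Note that $w_r\ge1/m$ and $\sum_rw_r=2$.

Let $b_r=2a_r+\int_0^\infty P_ua_r\,du$. Because $a_r$ has mean zero, the integral converges and $\N b_r=(2\N+1)a_r$. The entry $b_{r,i}$ does not depend on $x_i$. Since $\partial b_r=2\partial a_r+\int_0^\infty e^{-u}P_u\partial a_r\,du$, the function $G=\max_r|\partial b_r|$ satisfies
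\begin{equation}\label{eq:G}
\|G\|_2\le3\big\|\max_r|\partial a_r|\big\|_2 .
\end{equation}
Finally, let $h_r=\partial P_tb_r=e^{-t}P_t\partial b_r$, with entries $h_{r,ij}=\partial_jP_tb_{r,i}$. Then $|h_r|\le e^{-t}P_tG$ for every $r$. All integrals over $t$ below run over $(0,\infty)$.

\textbf{Step 1: Duality.}
The function $t\mapsto\sum_{r,i}\E[(P_ta_{r,i})\,\partial_if_r]$ equals $\sum_r\E(\zeta_r^2\one_{A_r})=M^2$ at $t=0$, and tends to zero as $t\to\infty$. By \eqref{eq:calc}, its derivative is
\[
-\sum_{r,i}\E\big[((2\N+1)P_ta_{r,i})\,\partial_if_r\big]=-\sum_{r,i}\E\Big[\Big(\sum_jx_jh_{r,ij}\Big)\partial_if_r\Big].
\]
The sum over $j$ equals $\N P_tb_{r,i}$, which does not depend on $x_i$. Integrating in $t$ and using Cauchy--Schwarz with the weight $\E_iw_r$, we get
\begin{equation}\label{eq:dual}
M^2\le\sqrt{Q_1Q_2},
\end{equation}
where
\[
Q_1=\sum_{r,i}\int\E\frac{(\partial_if_r)^2}{\E_iw_r}\,dt,\qquad
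Q_2=\sum_{r,i}\int\E\Big[w_r\Big(\sum_jx_jh_{r,ij}\Big)^2\Big]dt .
\]

\textbf{Step 2: Controlling $Q_1$.}
Let $\theta=1-1/L\in[0,1)$ and $\Psi(f,w)=f^2w^{-\theta}$ for $w\ge1/m$. With $y=fv/w$, the Hessian form of $\Psi$ in the direction $(u,v)$ is
\[
w^{-\theta}\big[2u^2-4\theta uy+\theta(1+\theta)y^2\big]\ge\frac{2(1-\theta)}{1+\theta}w^{-\theta}u^2\ge\frac{u^2}{eLw}.
\]
The first inequality minimizes over $y$, and the second uses $w^{1/L}\ge m^{-1/L}\ge1/e$.

Apply \eqref{eq:chain} to $z=(f_r,w_r)$, for which $dz/dt+\N z=0$. Every point between $w_r$ and $w_r^i$ is at most $2\E_iw_r$, so
\[
-\frac d{dt}\E\Psi(f_r,w_r)\ge\frac1{2eL}\sum_i\E\frac{(\partial_if_r)^2}{\E_iw_r}.
\]
We have $\Psi\ge0$, and $\Psi(f_r,w_r)\le\zeta_r^2\one_{A_r}$ at $t=0$. Integrating and summing over $r$ gives
\begin{equation}\label{eq:Q1}
Q_1\le2eLM^2 .
\end{equation}

\textbf{Step 3: Reducing $Q_2$ to the gradient of the weights.}
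Lemma~\ref{lem:weight}, applied for each $(r,i,t)$, gives $Q_2\le2J_0+4J_1+6J_2$, where
\begin{gather*}
J_0=\sum_r\int\E[w_r|h_r|^2]\,dt,\qquad J_1=\sum_r\int\E[w_r|\partial h_r|^2]\,dt,\\
J_2=\sum_r\int\E[|h_r|^2|\partial\phi_r|^2]\,dt .
\end{gather*}
These are finite because $h_r$ decays exponentially in $t$. Since $dw_r/dt=-\N w_r$ and $dh_r/dt=-(\N+1)h_r$, the identities \eqref{eq:calc} give
\begin{equation}\label{eq:energy}
\frac d{dt}\E[w_r|h_r|^2]=-2\E[w_r|h_r|^2]-2\E[w_r|\partial h_r|^2]-2\sum_k\E\big[\partial_kw_r\,\partial_k(|h_r|^2)\big].
\end{equation}
By the product rule, $8ab\le a^2+16b^2$, and Jensen's inequality,
\begin{align*}
2\big|\partial_kw_r\,\partial_k(|h_r|^2)\big|&=8\big|(\E_k\phi_r)(\partial_k\phi_r)\langle\E_kh_r,\partial_kh_r\rangle\big|\\
&\le(\E_kw_r)|\partial_kh_r|^2+16(\E_k|h_r|^2)(\partial_k\phi_r)^2 .
\end{align*}
Both operators $\E_k$ in the last line disappear under expectation, as the factors next to them do not depend on $x_k$. At $t=0$ we have $\sum_rw_r|h_r|^2\le2G^2$. Integrating \eqref{eq:energy} and summing over $r$ therefore yields $2J_0+2J_1\le2\E G^2+J_1+16J_2$. Consequently,
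\begin{equation}\label{eq:Q2}
Q_2\le4(2J_0+J_1)+6J_2\le8\E G^2+70J_2 .
\end{equation}

\textbf{Step 4: Controlling $J_2$ by entropy.}
The numbers $p_r=w_r/2$ form a probability vector, with entropy $H=-\sum_rp_r\log p_r\in[0,L]$. Using $dp_r/dt=\frac12\sum_j(p_r^j-p_r)$, we compute
\[
\kappa:=\frac{dH}{dt}+\N H=\frac12\sum_j\sum_rp_r^j\log\frac{p_r^j}{p_r}\ge\frac12\sum_j\sum_r\Big(\sqrt{p_r^j}-\sqrt{p_r}\Big)^2=\sum_r|\partial\phi_r|^2 .
\]
The inequality is the usual comparison of Kullback--Leibler divergence with Hellinger distance. With $s=P_tG$, it follows that $J_2\le\int\E(s^2\kappa)\,dt$.

Now apply \eqref{eq:chain} to $z=(s,H)$ and the convex function $s^2/(L+H)$. Here $dz/dt+\N z=(0,\kappa)$, so
\[
\frac d{dt}\E\frac{s^2}{L+H}\le-\E\frac{s^2\kappa}{(L+H)^2}\le-\frac{\E(s^2\kappa)}{4L^2}.
\]
At $t=0$ the expectation on the left is at most $\E G^2/L$. Hence $J_2\le4L\,\E G^2$.

By \eqref{eq:Q2}, $Q_2\le288L\,\E G^2$. Together with \eqref{eq:dual} and \eqref{eq:Q1}, this gives $M\le24\sqrt e\,L\|G\|_2\le40L\|G\|_2$. The result follows from \eqref{eq:G}.
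\end{proof}

\subsection{Extension to General Sample Spaces}\label{sec:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
For $x\in\{-1,1\}^n$, let $X^x$ be the dataset whose $i$th entry is $X_i$ if $x_i=1$ and $X_i'$ otherwise. Set $a_{r,i}(x)=\partial_i[\xi_{i,r}(X^x)]$. For each fixed $x$, the pair $(X^x,X^{-x})$ has the law of $(X,X')$. Therefore the array
\[
\big(2x_ia_{r,i},\ 4x_ix_j\partial_ja_{r,i}\big)_{r,\,i\ne j}\quad\text{has the law of}\quad\big(\nabla_i\xi_{i,r},\ \nabla_j\nabla_i\xi_{i,r}\big)_{r,\,i\ne j}.
\]
Take $x$ uniform and independent of $(X,X')$, and let $\bar a_r=\E_xa_r$. Since $\xi_i=\E(\nabla_i\xi_i|X)$, Jensen's inequality gives
\[
\Big\|\sum_i\xi_i\Big\|_{2,\infty}\le2\Big\|\max_r\Big|\sum_ix_i\bar a_{r,i}\Big|\Big\|_2+2\Big\|\max_r\Big|\sum_ix_i(a_{r,i}-\bar a_{r,i})\Big|\Big\|_2 .
\]
Condition on $(X,X')$. The first maximum is over $m$ sub-Gaussian sums, so its conditional second moment is at most $CL\max_r|\bar a_r|^2\le CL\,\E_x\max_r|a_r|^2$. By Proposition~\ref{pro:cube}, that of the second is at most $CL^2\,\E_x\max_r|\partial a_r|^2$. As $\partial_ia_{r,i}=0$, taking expectations proves (a).

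For (b), move the maxima inside the sums. We have $\mx{\nabla_j\nabla_i\xi_i}\le2\mx{\nabla_j\xi_i}$. Also, \eqref{eq:es} with $B=[n]\setminus\{i\}$ gives
\[
\mx{\nabla_i\xi_i}^2\le4\mx{\xi_i}^2\le8eL\sum_{j\ne i}\mx{\nabla_j\xi_i}^2 .\qedhere
\]
\end{proof}

\subsection{Bibliographic Notes}

For $m=1$, Theorem~\ref{thm:max} reduces to the variance bound used by \citet{bayle}, which \citet{lei} obtains from the ``free nabla'' lemma. Higher moments of such sums were bounded by \citet{bkz} under bounded differences, and by \citet{yl} under $L_q$ stability, in both cases with a factor $\log n$. \citet{nna,nnb} removed that factor under bounded differences, for real and Hilbert-valued sums. The two-copy reduction in Section~\ref{sec:transfer}, including the separate treatment of $\bar a_r$, follows \citet{nna}.

In Gaussian space the analogous estimates go back to \citet{meyer}. \citet{pv} give a version in UMD Banach spaces without explicit constants, and \citet{cclz} found the optimal dependence on the moment order.

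To extract a factor $\log m$ from a scalar moment inequality, one has to assume stability in moments of order $\log m$. What is new in Theorem~\ref{thm:max} is that second moments give the optimal factor, uniformly in $n$. Duality along a heat flow with convex auxiliary functions is a standard method in harmonic analysis; see \citet{pvol} and, on the cube, \citet{dipv}. The function $s^2/(L+H)$ in Step 4 comes from the Bellman proof of the Carleson embedding theorem \citep{ntv}.

\section{Gaussian Comparison for Any Number of Folds}\label{sec:clt}

We now return to cross-validation. After fixing the setting, we consider random and deterministic centering in turn.

\subsection{The Basic Setup}

Let $X_0,X_1,\dots,X_n$ be i.i.d., with $n\ge4$. Let $K\ge2$ divide $n$, and split $[n]$ into $K$ equal folds. Write $k_i$ for the fold containing $i$, and $\D_{-k}$ for the data outside fold $k$. Let $\ntr=n-n/K$ and $\D=(X_1,\dots,X_{\ntr})$.

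For $r\in[m]$, let $\ell^{(r)}(x,\D)$ be the loss at $x$ of the $r$th estimator fitted on $\D$. We assume that it is symmetric in the entries of $\D$, and that $\ell^{(r)}(X_0,\D)$ is square integrable. Dropping the superscript to denote vectors in $\R^m$, define
\[
R(\D)=\E_{X_0}\ell(X_0,\D),\qquad\mu=\E R(\D),\qquad\bar\ell(x)=\E\ell(x,\D)-\mu .
\]
The CV risk estimate and its random target are
\[
\hat R=\frac1n\sum_{i=1}^n\ell(X_i,\D_{-k_i}),\qquad\bar R=\frac1K\sum_{k=1}^KR(\D_{-k}).
\]
Assume $\sigma_r^2=\mathrm{Var}[\bar\ell^{(r)}(X_0)]>0$, and let $S=\mathrm{diag}(\sigma_1,\dots,\sigma_m)$. Let $Z_i=S^{-1}\bar\ell(X_i)$, with covariance matrix $\Gamma$. We compare
\[
T=\sqrt n\,S^{-1}(\hat R-\bar R),\qquad W=\frac1{\sqrt n}\sum_{i=1}^nZ_i,\qquad Y\sim N(0,\Gamma).
\]
In asymptotic statements all of these objects, including $m$ and $K$, may change with $n$.

We use three known facts, valid for any correlation matrix $\Gamma$. First, by Nazarov's inequality \citep{cck} applied to $(Y,-Y)$, moving all faces of a rectangle by $\delta$ changes its probability under $Y$ by at most $C\delta\sqrt L$. Hence, for any random vectors $U,V$ and $\delta>0$,
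\begin{equation}\label{eq:smooth}
\rho(U,Y)\le\rho(V,Y)+C\delta\sqrt L+\P(|U-V|_\infty>\delta).
\end{equation}
The other two are from Theorem 2.5 and Proposition 2.1 of \citet{cckk}. If $\max_r\|Z_{1,r}\|_4\le\kappa$ and $B=\||Z_1|_\infty\|_4$, then, for any covariance matrix $\Gamma'$,
\begin{equation}\label{eq:cckk}
\rho(W,Y)\le C_\kappa\frac{BL^{5/4}}{n^{1/4}},\qquad\rho\big(N(0,\Gamma'),Y\big)\le CL\,|\Gamma'-\Gamma|_\infty^{1/2}.
\end{equation}

\subsection{Comparison with Random Centering}

Our stability coefficient is
\begin{equation}\label{eq:eps}
\epsilon=\sqrt n\,\Big\|\max_{r\in[m]}\frac{|\nabla_1\ell^{(r)}(X_0,\D)|}{\sigma_r}\Big\|_2 .
\end{equation}

\begin{theorem}[Gaussian Comparison, Random Centering]\label{thm:main}
For all $n$, $m$ and $K$, including $K=n$, we have $\mx{T-W}\le CL\epsilon$ and
\begin{equation}\label{eq:main}
\rho(T,Y)\le\rho(W,Y)+C\epsilon^{2/3}\log(em).
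\end{equation}
\end{theorem}

\begin{proof}
The fitting noise in the $i$th evaluated loss is
\begin{equation}\label{eq:Delta}
\Delta_i=S^{-1}[\ell(X_i,\D_{-k_i})-\mu]-Z_i .
\end{equation}
Let $\xi_i=n^{-1/2}(\Delta_i-\E_{X_i}\Delta_i)$. Since $\E_{X_i}\Delta_i=S^{-1}[R(\D_{-k_i})-\mu]$, we have $T-W=\sum_i\xi_i$. Moreover $\E_{X_i}\xi_i=0$ and $\E(\xi_i|X_i)=0$.

For $j\ne i$, the difference $\nabla_j\xi_i$ vanishes if $k_j=k_i$. Otherwise $\mx{\nabla_j\xi_i}\le2\epsilon/n$, by symmetry and Jensen's inequality. Theorem~\ref{thm:max} gives $\mx{T-W}\le CL\epsilon$. By \eqref{eq:smooth} and Markov's inequality,
\[
\rho(T,Y)\le\rho(W,Y)+C\delta\sqrt L+CL^2\epsilon^2/\delta^2 .
\]
Take $\delta=\epsilon^{2/3}\sqrt L$. If $\epsilon=0$, then $T=W$ and there is nothing to prove.
\end{proof}

\begin{remark}[Relation to earlier conditions]\label{rem:compare}
Theorem 4.13 of \citet{lei} assumes
\[
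\|\nabla_1\ell^{(r)}(X_0,\D)\|_q\le\sigma_r(\ntr K)^{-1/2}\epsilon'q^\alpha,\qquad\|Z_{1,r}\|_q\le\kappa q^\alpha,
\]
for all $r$ and $q\ge1$, with $\epsilon'L^{\alpha+3/2}\to0$ and $L^{4\alpha+5}/n\to0$. Taking $q=4L$ gives $\epsilon\le C_\alpha K^{-1/2}\epsilon'L^\alpha$ and $B\le C_\alpha\kappa L^\alpha$. So \eqref{eq:cckk} and \eqref{eq:main} recover that theorem, with a factor $\sqrt K$ to spare. For $m=1$, \eqref{eq:main} and Lindeberg's theorem recover the univariate CLT.

For illustration, suppose $|\nabla_1\ell^{(r)}(X_0,\D)|\le\sigma_rn^{-a}G$ for all $r$, where $a>1/2$ and the envelope $G$ merely has a bounded second moment. Then the stability term in \eqref{eq:main} vanishes for every $K$ once $\log m=o(n^{(2a-1)/3})$. At $K=n$, condition \eqref{eq:old} instead forces the change in standardized loss to be $o(1/n)$, which fails for the sample mean under squared loss.
\end{remark}

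\begin{remark}[Averaging before taking the maximum]
Since $\nabla_i\xi_i=n^{-1/2}\nabla_i\Delta_i$, part (a) of Theorem~\ref{thm:max} shows that Theorem~\ref{thm:main} also holds with $\epsilon$ replaced by $\bar\epsilon$, where
\[
\bar\epsilon^2=\E\max_r\frac1n\sum_{i=1}^n\Big[\frac{(\nabla_i\Delta_{i,r})^2}L+\sum_{j\ne i}(\nabla_j\nabla_i\Delta_{i,r})^2\Big].
\]
By part (b), $\bar\epsilon\le C\epsilon$. Here the instability of each model is averaged over the sample before the worst model is picked. This helps when different pairs of sample points affect different models.
\end{remark}

\subsection{Comparison with Deterministic Centering}

When the target is $\mu$, a sample point also contributes through its effect on the fitted risks,
\[
\bar g(x)=\ntr\big\{\E[R(\D)|X_1=x]-\mu\big\}.
\]
This effect may matter for some models and be negligible for others. Fix any $\M\subseteq[m]$, to be thought of as the former group. Let
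\[
\psi^{(r)}=\bar\ell^{(r)}+\one(r\in\M)\,\bar g^{(r)},
\]
and assume $\tau_r^2=\mathrm{Var}[\psi^{(r)}(X_0)]>0$ in place of $\sigma_r^2>0$. Define
\[
\tilde T_r=\frac{\sqrt n}{\tau_r}\big(\hat R^{(r)}-\mu^{(r)}\big),\qquad\tilde W_r=\frac1{\sqrt n\,\tau_r}\sum_{i=1}^n\psi^{(r)}(X_i),
\]
and let $\tilde Y$ be centered Gaussian with the covariance of $\tilde W$. Let $\epsilon_0$ be \eqref{eq:eps} with $\tau_r$ in place of $\sigma_r$. With empty maxima equal to zero, set
\[
\epsilon_1=n\Big\|\max_{r\notin\M}\frac{|\nabla_1R^{(r)}(\D)|}{\tau_r}\Big\|_2,\qquad
\epsilon_2=n^{3/2}\Big\|\max_{r\in\M}\frac{|\nabla_2\nabla_1R^{(r)}(\D)|}{\tau_r}\Big\|_2 .
\]

\begin{theorem}[Gaussian Comparison, Deterministic Centering]\label{thm:det}
For all $n$, $m$, $K$ and $\M$,
\[
\rho(\tilde T,\tilde Y)\le\rho(\tilde W,\tilde Y)+CL\big(\epsilon_0+L^{-1/2}\epsilon_1+\epsilon_2\big)^{2/3}.
\]
\end{theorem}

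\begin{proof}
Define the mean-zero vector $\Lambda(\D)$ by
\[
\tau_r\Lambda^{(r)}(\D)=R^{(r)}(\D)-\mu^{(r)}-\frac{\one(r\in\M)}{\ntr}\sum_{j=1}^{\ntr}\bar g^{(r)}(X_j).
\]
Each sample point belongs to $K-1$ training sets, and $(K-1)/(K\ntr)=1/n$. Therefore
\[
\tilde T-\tilde W=\zeta+\frac{\sqrt n}K\sum_{k=1}^K\Lambda(\D_{-k}),
\]
where $\zeta$ is $T-W$ computed with the normalizers $\tau_r$. The bound on $T-W$ did not use the values of the normalizers, so $\mx\zeta\le CL\epsilon_0$.

For the coordinates outside $\M$, \eqref{eq:es} gives $\sqrt n\mx{\Lambda_{\M^c}}\le C\sqrt L\,\epsilon_1$. For $r\in\M$, the definition of $\bar g$ gives $\E(\nabla_1\Lambda^{(r)}|X_1,X_1')=0$, and $\nabla_2\nabla_1\Lambda^{(r)}=\nabla_2\nabla_1R^{(r)}/\tau_r$. Two applications of \eqref{eq:es} and symmetry yield
\[
\mx{\Lambda_\M}\le C\sqrt{Ln}\mx{\nabla_1\Lambda_\M}\le CLn\mx{\nabla_2\nabla_1\Lambda_\M}=CL\epsilon_2/\sqrt n .
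\]
Thus $\|\tilde T-\tilde W\|_{2,\infty}\le CL(\epsilon_0+L^{-1/2}\epsilon_1+\epsilon_2)$. Conclude by \eqref{eq:smooth} as before.
\end{proof}

\subsection{Bibliographic Notes}

The linear terms $W$ and $\tilde W$ are those of \citet{bayle}, \citet{az} and \citet{lei}. The use of anti-concentration to absorb a remainder follows Section 4.3 of \citet{lei}. For bounded $K$, that remainder could also be bounded fold by fold with \eqref{eq:nem} and \eqref{eq:es}. Theorem~\ref{thm:max} is what makes the bound uniform in $K$.

The choices $\M=\emptyset$ and $\M=[m]$ in Theorem~\ref{thm:det} contain Theorems 4.15 and 4.16 of \citet{lei}, which assume sub-Weibull stability. The second of these is stated without the factor $\sqrt K$, although the remainder bound proved there carries it. The case of intermediate $\M$ is posed there as an open problem.

\section{Sharpness of the Stability Condition}\label{sec:lower}

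In this section we show that neither the threshold nor the rate in Theorem~\ref{thm:main} can be improved. To isolate the effect of instability, we consider problems in which $Z_1$ is exactly Gaussian, so that $\rho(W,Y)=0$. Let $\rho^*=\rho^*(n,K,m,\epsilon)$ be the supremum of $\rho(T,Y)$ over all such problems whose coefficient \eqref{eq:eps} is at most $\epsilon$. Theorem~\ref{thm:main} gives $\rho^*\le\min(1,C\epsilon^{2/3}L)$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal $m_0$ such that the following hold for all $m\ge m_0$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] For every $K$ and $n\ge L$, we have $\rho^*\ge c\min(1,\epsilon L^{3/2})$. The losses achieving this satisfy $\sqrt n\,|\nabla_1\ell^{(r)}|\le\epsilon\sigma_r$ surely.
\item[(b)] There is $K_0=K_0(m,\epsilon)$ such that $\rho^*\ge c\min(1,\epsilon^{2/3}L)$ whenever $K\ge K_0$.
\end{enumerate}
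Consequently, along any sequence with $m\ge m_0$ and $n\ge L$, and for any numbers of folds,
\[
\rho^*\to0\quad\text{if and only if}\quad\epsilon(\log m)^{3/2}\to0 .
\]
\end{theorem}

Part (b) shows that \eqref{eq:main} is optimal, jointly in $\epsilon$ and $m$, among bounds that do not involve $K$. We do not claim that the exponent $2/3$ is optimal for a fixed $K$.

\subsection{A Common Construction}

Let $p=\lfloor\sqrt m\rfloor-1$ and $\lambda=\lfloor\frac12\log p\rfloor$. Choose $m_0$ so that $\lambda\ge2$; then $cL\le\lambda\le L$. A sample point is $X=(x,y)$, where $x\sim N(0,I_p)$ and $y$ is an independent vector of $d$ independent random signs. Index the models by $(r,s)\in[p]\times\{0,\dots,p\}$, repeating one of them to reach a total of $m$. Let
\[
\ell^{(r,s)}(X,\D)=x_r+y^Tf_s(\D),\qquad f_0=0,\qquad\E f_s(\D)=0 ,
\]
with symmetric $f_s$ to be specified. Then $\bar\ell^{(r,s)}(X)=x_r$, so $Z_1$ is Gaussian and $S=I$. Also $R\equiv0$, so the examples apply equally to deterministic centering.

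In this section, write $(W,U)=n^{-1/2}\sum_{i=1}^n(x_i,y_i)$ and $M=\max_{r\le p}W_r$. We have $T_{r,s}=W_r+\zeta_s$, where
\[
\zeta_s=n^{-1/2}\sum_iy_i^Tf_s(\D_{-k_i}).
\]
The largest entry of $T$ is $M+\max_s\zeta_s\ge M$, and the largest entry of $Y$ has the law of $M$. Hence, for any interval $J=(t-\delta,t)$,
\begin{equation}\label{eq:push}
\rho(T,Y)\ge\P\big(M\in J,\ \max_s\zeta_s\ge\delta\big).
\end{equation}

Let $\Phi$ be the standard normal distribution function, and consider the interval of $t$ on which $1/2\le p[1-\Phi(t)]\le1$. On it $t\ge c\sqrt L$, so the density of $M$ satisfies
\[
p\Phi'(t)\Phi(t)^{p-1}\ge t\,p[1-\Phi(t)]\,(1-1/p)^{p-1}\ge c\sqrt L .
\]
This interval has probability $(1-\frac1{2p})^p-(1-\frac1p)^p\ge\frac12-\frac1e>\frac18$. Thus, for each $q\in(0,1/8]$, we can choose $J$ with
\begin{equation}\label{eq:J}
\P(M\in J)=q,\qquad\delta\le Cq/\sqrt L .
\end{equation}

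\subsection{Necessity of the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $d=p$. For $s\ge1$, let the only nonzero entry of $f_s(\D)$ be the $s$th, equal to $\frac\epsilon{2\sqrt n}\sum_{j\le\ntr}y_{j,s}$. Then $\sqrt n|\nabla_1\ell^{(r,s)}|\le\epsilon$, and
\[
\zeta_s=\frac\epsilon2V_s,\qquad V_s=\frac1n\sum_{i,j:\,k_i\ne k_j}y_{i,s}y_{j,s}.
\]
The $V_s$ are i.i.d.\ and independent of $M$.

Let $\mathbb Q$ be the law under which the signs $y_{i,1}$ are i.i.d.\ with mean $\sqrt{\lambda/n}\le1$. Under $\mathbb Q$, the mean of $V_1$ is $\lambda\ntr/n\in[\lambda/2,\lambda]$. Expanding $V_1$ in the centered signs, the linear and quadratic parts are uncorrelated, with variances at most $4\lambda$ and $2$. So $\E_{\mathbb Q}V_1^2\le\lambda^2+4\lambda+2\le4\lambda^2$. By Cauchy--Schwarz,
\[
\frac\lambda2\le\frac\lambda4+2\lambda\,\mathbb Q(V_1>\lambda/4)^{1/2},
\]
which gives $\mathbb Q(V_1>\lambda/4)\ge1/64$.

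Since $\E(d\mathbb Q/d\P)^2=(1+\lambda/n)^n\le e^\lambda\le p$, another use of Cauchy--Schwarz gives $\P(V_1>\lambda/4)\ge1/(64^2p)$. By independence, $\P(\max_s\zeta_s>\epsilon\lambda/8)\ge c$. In \eqref{eq:J} take $q=c\min(1,\epsilon L^{3/2})$, with $c$ small enough that $\delta\le\epsilon\lambda/8$. Then \eqref{eq:push} gives $\rho(T,Y)\ge cq$.
\end{proof}

\subsection{Attaining the Rate}

To attain \eqref{eq:main}, the remainder should be active only on the rare event $\{M\in J\}$, and still gain the full factor $L$ there. Switching it on and off would normally cost stability. We avoid this cost by using fitted parameters that are very small and oscillate rapidly.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $d=\lambda^2$, $q=c\min(1,\epsilon^{2/3}L)$ and $a=\epsilon/(5\sqrt q)$. If $c$ is small enough, the interval in \eqref{eq:J} satisfies $\delta\le a\lambda/4$.

\textbf{Step 1: A family of martingales.}
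Let $\theta$ be uniform on the torus $(\R/\mathbb Z)^d$. For $s\in[p]$ and $l\in[d]$, let $B_{s,l}$ be i.i.d.\ Bernoulli$(1/\lambda)$ variables, with $B_{s,l}$ a function of $\theta_l$. Set
\[
D^0_{s,l}=(\lambda^{-1}-B_{s,l})\prod_{l'<l}(1-B_{s,l'}).
\]
This function depends only on $\theta_1,\dots,\theta_l$, and it integrates to zero in $\theta_l$.

If $B_{s,l}=0$ for all $l$, then $\sum_lD^0_{s,l}=\lambda$. This has probability $(1-1/\lambda)^d\ge4^{-\lambda}\ge1/p$, so it happens for some $s$ with probability at least $1-1/e>1/2$.

Next let $\eta_l=y_{0,l}(y_{1,l}-y_{1,l}')$. These variables are i.i.d., centered, bounded by $2$, and have variance $2$. By construction,
\[
\max_s\Big|\sum_l\eta_lD^0_{s,l}\Big|\le\frac1\lambda\max_{j\le d}\Big|\sum_{l\le j}\eta_l\Big|+2 .
\]
By Doob's inequality, the right-hand side has $L_2$-norm at most $2\sqrt2+2<5$.

Approximate $D^0_{s,l}$ in $L_2$ by a trigonometric polynomial $D_{s,l}$, obtained by truncating its Fourier series. It still depends only on $\theta_1,\dots,\theta_l$ and integrates to zero in $\theta_l$. Also approximate $\one(M\in J)$ in $L_2$ by $\chi(W)$, with $\chi$ smooth and compactly supported. Take $W,\theta,\eta$ independent. If the approximations are close enough, then
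\begin{equation}\label{eq:ideal}
\begin{gathered}
\P\Big(M\in J,\ \max_s\chi(W)\sum_lD_{s,l}(\theta)>\frac\lambda2\Big)>\frac q2,\\
\Big\|\chi(W)\max_s\Big|\sum_l\eta_lD_{s,l}(\theta)\Big|\Big\|_2<5\sqrt q .
\end{gathered}
\end{equation}
We now fix $\chi$ and the $D_{s,l}$. Implied constants in the rest of the proof may depend on them and on $(m,\epsilon)$.

\textbf{Step 2: The estimators.}
Let $G_{s,l}$ be a trigonometric polynomial in $\theta_1,\dots,\theta_l$ whose derivative in $\theta_l$ is $D_{s,l}$. For $\omega>1$ and $(w,u)\in\R^p\times\R^d$, define
\[
\theta(u)=(\omega u_1,\dots,\omega^du_d)\bmod1,\qquad v_{s,l}(w,u)=-a\chi(w)\,\omega^{-l}G_{s,l}(\theta(u)).
\]
For fixed $\omega$, the map $v_s=(v_{s,l}:l\in[d])$ has bounded derivatives of every order. Since $v_{s,l}$ does not involve $u_{l'}$ for $l'>l$, we have, uniformly in $(w,u)$,
\begin{equation}\label{eq:jac}
|v_s|+\Big|\frac{\partial v_s}{\partial w}\Big|=O(\omega^{-1}),\qquad
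\frac{\partial v_s}{\partial u}=-a\chi(w)\,\mathrm{diag}\big(D_{s,l}(\theta(u)):l\in[d]\big)+O(\omega^{-1}).
\end{equation}
Let $f_s(\D)=v_s(n^{-1/2}\sum_{j\le\ntr}X_j)-\bar v_s$, where the constant $\bar v_s=O(\omega^{-1})$ makes the mean zero.

\textbf{Step 3: Passing to the limit.}
Fix $\omega$ and consider any sequence $(n,K)$ with $K\to\infty$. Let $(W^k,U^k)$ be the contribution of fold $k$ to $(W,U)$. These vectors are i.i.d.\ and centered, with covariance $I/K$ and fourth moment $O(K^{-2})$. Hence, in probability,
\[
\sum_kU^k(U^k)^T\to I_d,\qquad\sum_kU^k(W^k)^T\to0,\qquad\sum_k|(W^k,U^k)|^3\to0 .
\]
A Taylor expansion around $(W,U)$, followed by \eqref{eq:jac}, gives
\begin{align}
\zeta_s&=\sum_k(U^k)^T\big[v_s(W-W^k,U-U^k)-\bar v_s\big]\nonumber\\
&=U^T[v_s(W,U)-\bar v_s]-\mathrm{tr}\,\frac{\partial v_s}{\partial u}(W,U)+o_P(1)\nonumber\\
&=a\chi(W)\sum_lD_{s,l}(\theta(U))+O\Big(\frac{1+|U|}\omega\Big)+o_P(1).\label{eq:zeta}
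\end{align}
Similarly, expand around $(W',U')=n^{-1/2}\sum_{j=2}^{\ntr}X_j$, which is independent of $\eta$. This gives
\begin{equation}\label{eq:stab}
\Big\|\sqrt n\,\nabla_1\ell^{(r,s)}(X_0,\D)+a\chi(W')\sum_l\eta_lD_{s,l}(\theta(U'))\Big\|_2=O(\omega^{-1})+o(1).
\end{equation}

As $K\to\infty$, both $(W,U)$ and $(W',U')$ converge in distribution to $N(0,I_{p+d})$. For standard Gaussian $U$, the law of $\theta(U)$ tends to the uniform law as $\omega\to\infty$, because each of its nonconstant Fourier coefficients tends to zero. The event in \eqref{eq:ideal} is open, and the function inside the norm is bounded and continuous. So both strict inequalities persist in this iterated limit.

We can therefore fix $\omega$ so large that the following hold for all large $K$. By \eqref{eq:stab}, the coefficient \eqref{eq:eps} is below $5a\sqrt q=\epsilon$. By \eqref{eq:zeta}, $\P(M\in J,\ \max_s\zeta_s>a\lambda/4)\ge q/2$. Now \eqref{eq:push} gives $\rho^*\ge q/2$.
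\end{proof}

\subsection{Bibliographic Notes}

Quadratic forms in random signs were used by \citet[Proposition 9]{bkz} to bound moments of stable sums from below. Part (a) adapts this device to arbitrary folds and many models. It also shows that the factor $L^2$ in Theorem~\ref{thm:max} is optimal. Realizing a martingale through widely separated frequencies, as in part (b), is the transference idea of \citet{bourgain}.

\section{Application to Confidence Sets}\label{sec:band}

In practice $S$ and $\Gamma$ have to be estimated. We show that this needs no additional stability.

\subsection{Simultaneous Coverage}

Let $\hat\sigma_r$ and $\hat\Gamma$ be the empirical standard deviations (with divisor $n$) and the empirical correlation matrix of the vectors $\ell(X_i,\D_{-k_i})$, $i\in[n]$. For a fixed $\beta\in(0,1)$, let $\hat t$ be the upper $\beta$-quantile of $|N(0,\hat\Gamma)|_\infty$.

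\begin{theorem}[Simultaneous Confidence Intervals]\label{thm:band}
Suppose $\epsilon L^{3/2}\to0$, $\max_r\|Z_{1,r}\|_4=O(1)$ and $B^4L^5/n\to0$. Then, for any numbers of folds,
\[
\P\Big(|\hat R^{(r)}-\bar R^{(r)}|\le\hat\sigma_r\hat t/\sqrt n\ \text{ for all }r\in[m]\Big)\to1-\beta .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:es}, the vectors in \eqref{eq:Delta} satisfy $\mx{\Delta_i}\le C\sqrt L\,\epsilon$. Write
\[
S^{-1}[\ell(X_i,\D_{-k_i})-\hat R]=Z_i+e_i,\qquad e_i=\Delta_i-\frac1n\sum_j(\Delta_j+Z_j).
\]
By \eqref{eq:nem} and $B\ge1$, $\mx{e_i}\le C\sqrt L(\epsilon+B/\sqrt n)=o(1/L)$. Hence
\[
\nu:=\Big(\frac1n\sum_i|e_i|_\infty^2\Big)^{1/2}=o_P(1/L).
\]
Let $\Gamma'=n^{-1}\sum_iZ_iZ_i^T$. Applying \eqref{eq:nem} in dimension $m^2$ gives $\mx{\Gamma'-\Gamma}\le CB^2\sqrt{L/n}=o(L^{-2})$. The matrix $Q=\mathrm{diag}(\hat\sigma_r/\sigma_r)$ satisfies $|Q_{rr}-(\Gamma'_{rr})^{1/2}|\le\nu$. Therefore $|Q^{-1}-I|_\infty=o_P(1/L)$.

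By Theorem~\ref{thm:main} and \eqref{eq:cckk}, $\rho(T,Y)\to0$, so $|T|_\infty=O_P(\sqrt L)$. It follows that $|Q^{-1}T-T|_\infty=o_P(L^{-1/2})$, and \eqref{eq:smooth} gives $\rho(Q^{-1}T,Y)\to0$.

To handle $\hat t$, let $\gamma_i$ be i.i.d.\ standard normal and independent of the data. Given the data,
\[
Y'=\frac1{\sqrt n}\sum_i\gamma_iZ_i\sim N(0,\Gamma'),\qquad\hat Y=\frac{Q^{-1}}{\sqrt n}\sum_i\gamma_i(Z_i+e_i)\sim N(0,\hat\Gamma).
\]
The Gaussian maximal inequality yields
\[
\E_\gamma|\hat Y-Y'|_\infty\le C\sqrt L\big(|Q^{-1}-I|_\infty|\Gamma'|_\infty^{1/2}+|Q^{-1}|_\infty\nu\big)=o_P(L^{-1/2}).
\]
Applying \eqref{eq:smooth} and \eqref{eq:cckk} conditionally on the data, we obtain $\rho(N(0,\hat\Gamma),Y)=o_P(1)$.

Let $F$ be the distribution function of $|Y|_\infty$, which is continuous. We have shown that $F(\hat t)\to1-\beta$ in probability, and that $F(|Q^{-1}T|_\infty)$ converges in distribution to the uniform law on $(0,1)$. Since $F$ is nondecreasing, $\P(|Q^{-1}T|_\infty\le\hat t)\to1-\beta$.
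\end{proof}

To obtain a model confidence set, keep each model whose lower confidence limit does not exceed the smallest upper limit. On the event in Theorem~\ref{thm:band}, this set contains every minimizer of $r\mapsto\bar R^{(r)}$. Its asymptotic coverage is therefore at least $1-\beta$, including for leave-one-out CV.

\subsection{Bibliographic Notes}

These intervals and the resulting model confidence set are those of \citet{kl} and \citet{lei}, which build on \citet{cvc}. In the notation of Remark~\ref{rem:compare}, Theorem 5.1 of \citet{lei} proves their validity when $(\epsilon'+n^{-1/2})L^{3\alpha+4}\to0$. In that sub-Weibull setting, Theorem~\ref{thm:band} needs only $K^{-1/2}\epsilon'L^{\alpha+3/2}\to0$ and $n^{-1/2}L^{2\alpha+5/2}\to0$.

\begin{thebibliography}{99}\small
\bibitem[Austern and Zhou(2020)]{az} M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.
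\bibitem[Bayle et~al.(2020)]{bayle} P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
\bibitem[Bourgain(1983)]{bourgain} J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. \emph{Ark. Mat.}, 21, 1983.
\bibitem[Bousquet and Elisseeff(2002)]{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem[Bousquet et~al.(2020)]{bkz} O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem[Chen et~al.(2026)]{cclz} F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp Gaussian divergence and Bernstein--Markov inequalities. arXiv:2609.32851, 2026.
\bibitem[Chernozhukov et~al.(2017)]{cck} V. Chernozhukov, D. Chetverikov, and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
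\bibitem[Chernozhukov et~al.(2022)]{cckk} V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Domelevo et~al.(2026)]{dipv} K. Domelevo, P. Ivanisvili, S. Petermichl, and A. Volberg. Dimension-free bounds for Riesz transforms on the Hamming cube via a Bellman function. arXiv:2606.20289, 2026.
\bibitem[D\"umbgen et~al.(2010)]{dgvw} L. D\"umbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 117, 2010.
\bibitem[Kissel and Lei(2022)]{kl} N. Kissel and J. Lei. Black-box model confidence sets using cross-validation with high-dimensional Gaussian comparison. arXiv:2211.04958, 2022.
\bibitem[Lei(2020)]{cvc} J. Lei. Cross-validation with confidence. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
\bibitem[Lei(2025)]{lei} J. Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.
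\bibitem[Meyer(1984)]{meyer} P.-A. Meyer. Transformations de Riesz pour les lois gaussiennes. \emph{S\'eminaire de Probabilit\'es XVIII}, 1984.
\bibitem[Nazarov et~al.(1999)]{ntv} F. Nazarov, S. Treil, and A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. \emph{J. Amer. Math. Soc.}, 12, 1999.
\bibitem[Nguyen-Cung and Nguyen(2026a)]{nna} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[Nguyen-Cung and Nguyen(2026b)]{nnb} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem[Petermichl and Volberg(2002)]{pvol} S. Petermichl and A. Volberg. Heating of the Ahlfors--Beurling operator: weakly quasiregular maps on the plane are quasiregular. \emph{Duke Math. J.}, 112, 2002.
\bibitem[Pronk and Veraar(2014)]{pv} M. Pronk and M. Veraar. Tools for Malliavin calculus in UMD Banach spaces. \emph{Potential Anal.}, 40, 2014.
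\bibitem[Yuan and Li(2023)]{yl} X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. \emph{ICLR}, 2023.
\end{thebibliography}
\end{document}
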